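\documentclass[10pt,reqno,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\oX}{\overline{X}}
\newcommand{\us}{\underline{s}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title{On a Dimension-Free Sobolev Inequality for Equivariant Matrix Functions and the Operator-Norm Approximation of Free Stochastic Differential Equations}
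\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds in operator norm for free stochastic differential equations (fSDEs) have so far required operator Lipschitz coefficients, which excludes even $|x|$. We show that ordinary Lipschitz continuity near the spectrum of the solution suffices if the start value is \emph{thick}. This means that the spectral mass around each spectral point is bounded below by a power of the radius, as it is for scalar start values. The free Euler-Maruyama method (fEMM) then converges in operator norm with every order $\gamma<1/2$. If the coefficients are globally Lipschitz and the diffusion factors are bounded, the same bound holds for $N\times N$ matrices with a constant independent of $N$. For uniformly thick start matrices with converging spectral distributions, the matrix solutions converge to the free solution in the sense of Haagerup and Thorbj{\o}rnsen. These results follow from a Sobolev inequality for conjugation-equivariant functions of Gaussian matrices. Its constant depends neither on the size nor on the number of the matrices, and it holds for all exponents below $3$ and for none above $3$. It converts estimates in normalized trace norms into estimates in operator norm.
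\end{abstract}

{\small\noindent\textbf{AMS Codes } 46L54, 60B20, 60H10, 65C30}

\section{Introduction}
Stochastic calculus for a free Brownian motion $(W_t)_{t\ge0}$ was developed by P.~Biane and R.~Speicher (\cite{BS98}, \cite{BS01}). It gives a meaning to the free stochastic differential equation (fSDE)
\begin{equation}\label{eq:fsde}
dX_t=a(X_t)dt+\sum_{i=1}^d b^i(X_t)dW_tc^i(X_t)
\end{equation}
in a tracial von Neumann algebra $(\cA,\varphi)$. Such equations model diffusions of large random matrices. V.~Kargin (\cite{Ka}) solved them locally for operator Lipschitz coefficients, i.e.\ under the condition $\|f(X)-f(Y)\|\le C\|X-Y\|$ on bounded sets.

The numerical analysis of \eqref{eq:fsde} was started by G.~Schl\"uchtermann and M.~Wibmer, who studied the free Euler-Maruyama method (fEMM) in \cite{SW22}. Theta methods followed in \cite{NWYZ}. In \cite{SW25}, the starting point of this work, Schl\"uchtermann and Wibmer took up the error of fEMM and of Milstein-type methods in operator norm, for coefficients in the Wiener class $W_3(\R)$. This norm matters because it controls the location of the spectrum, while $L_p(\varphi)$-norms with $p<\infty$ do not see a small proportion of misplaced eigenvalues. Since the methods are run on $N\times N$ matrices, one needs such bounds uniformly in $N$.

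The theories in $L_p(\varphi)$ and in operator norm have different ranges. By the theorem of D.~Potapov and F.~Sukochev (\cite{PS}), every Lipschitz function is Lipschitz in $L_p(\varphi)$ for $1<p<\infty$, and well-posedness of \eqref{eq:fsde} is now known for Lipschitz coefficients (\cite{WYa}, \cite{JKN}, \cite{WYb}). But $|x|$ is not operator Lipschitz (\cite{Kato}). For a Lipschitz function, the available estimate in operator norm loses a logarithm (\cite{AP}). For the squared error $u$ of a numerical method this leads to $u'\le Cu\log^2u$, which has nonzero solutions starting from $0$. To our knowledge, convergence of fEMM in operator norm was therefore open for Lipschitz diffusion coefficients, with or without a rate.

The same gap appears for $N\to\infty$. U.~Haagerup and S.~Thorbj{\o}rnsen (\cite{HT}) proved that operator norms of polynomials in GUE matrices converge to their free counterparts. See \cite{Sch}, \cite{Ma}, \cite{CGP}, \cite{BBH}, \cite{CGTH} for extensions and other proofs. J.~Wei and Z.~Yin (\cite[Theorem 1.13]{WYb}) recently obtained this type of convergence for the matrix version of \eqref{eq:fsde}, with locally operator Lipschitz coefficients. For locally Lipschitz coefficients they obtain convergence of the empirical spectral measure, conditional on uniqueness for the limit equation (\cite[Corollary 1.11]{WYb}).

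In this paper we remove the operator Lipschitz condition from both questions, for start values that are thick in the sense of Definition~\ref{def:thick}. We estimate errors in $L_p$ and pass to the operator norm only at the end. For an arbitrary matrix this passage costs a factor $N^{1/p}$. But the error of a numerical method with scalar start value is an \emph{equivariant} function of the Gaussian increments: conjugating all increments by an orthogonal matrix conjugates the error. For equivariant functions $\xi$ we prove
\begin{equation}\label{eq:introsob}
\E\,(\tr|\xi|^r)^{2/r}\le C_r\,\E\tr\left(|\xi|^2+|\nabla\xi|^2\right),\qquad 2<r<3,
\end{equation}
where $\tr$ is the normalized trace and $C_r$ depends on $r$ only (Theorem~\ref{thm:sob}). An iteration of \eqref{eq:introsob} replaces the factor $N^{1/p}$ by a small loss in the exponent (Theorems~\ref{thm:morrey} and~\ref{thm:thick}). For thick start values, with thickness constants independent of $N$, this gives the following.
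\begin{itemize}
\item For Lipschitz coefficients with bounded $b^i,c^i$, the matrix Euler-Maruyama method has every order $\gamma<1/2$ in operator norm, uniformly in $N$ (Theorem~\ref{thm:matrix}).
\item For coefficients that are Lipschitz on an interval around the spectra of the free solution, fEMM has every order $\gamma<1/2$ in operator norm (Theorem~\ref{thm:free}). If the spectral distributions of the start matrices converge, then traces and norms of all polynomials in the matrix solution converge almost surely (Theorem~\ref{thm:HT}).
\item Under the assumptions of the first item and for GUE increments, the computed spectrum approximates the spectrum of $X_t$ in Hausdorff distance. The error is bounded by powers of $\Delta t$, of $1/N$ and of the error in the initial distribution (Theorem~\ref{thm:total}).
\end{itemize}
We do not reach $\gamma=1/2$, and we do not know whether thickness can be dropped. Neither restriction is needed for operator Lipschitz coefficients, so our theorems do not contain those of \cite{SW25} and \cite{WYb}.

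The free counterpart of \eqref{eq:introsob} is known. It follows from Haagerup's inequality and the ultracontractivity of the free Ornstein-Uhlenbeck semigroup (\cite{Ha}, \cite{Bi}, \cite{Bo}, and \cite{JM} for the passage to Sobolev inequalities). The new point is its validity at finite $N$. Our proof uses that matrix annihilation operators almost satisfy the relations of the full Fock space, an idea from large $N$ matrix mechanics (\cite{HS}). We combine a quantitative form of it with a commutator argument for a ground state. The remaining tools are a semigroup splitting as in \cite{Le} and Moser's iteration (\cite{Mo}).

The paper has the following structure. Sections~\ref{sec:prelim} and~\ref{sec:fsde} fix notation and assumptions. Section~\ref{sec:sob} proves the inequalities for equivariant functions and makes no reference to differential equations. Section~\ref{sec:matrix} applies them on matrix level and Section~\ref{sec:free} to the fSDE. Section~\ref{sec:ex} gives examples, among them uniformly log-concave invariant ensembles.

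\section{Preliminaries - Free and Matrix Stochastic Calculus}\label{sec:prelim}
\subsection{Free Brownian Motion}
Let $\cA$ be a von Neumann algebra with a faithful normal tracial state $\varphi$ and a filtration $(\cA_t)_{t\ge 0}$. We write $\|\cdot\|$ for the operator norm, $\|X\|_p=\varphi(|X|^p)^{1/p}$, and $\mu_X$ for the spectral distribution of a self-adjoint element or matrix $X$. A free Brownian motion is an adapted process with $W_0=0$ whose increments $W_t-W_s$ are centered semicircular of variance $t-s$ and free from $\cA_s$. By \cite{BS98}, adapted integrands satisfy
\begin{equation}\label{eq:BG}
\Big\|\int F\,dW\,G\Big\|^2\le8\int\|F\|^2\|G\|^2ds,\qquad
\Big\|\int F\,dW\,G\Big\|_2^2=\int\|F\|_2^2\|G\|_2^2\,ds .
\end{equation}

\subsection{Matrix Brownian Motion}
Let $\tr=\frac1N\mathrm{Tr}$ on $M_N(\C)$. For a random matrix $Y$ we use
\[
|Y|_p=(\tr|Y|^p)^{1/p},\qquad \|Y\|_p=(\E|Y|_p^p)^{1/p},\qquad [Y]_s=(\E\|Y\|^s)^{1/s}.
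\]
Thus $|Y|_p$ is random, and $|Y|_p\le\|Y\|\le N^{1/p}|Y|_p$. The Hilbert-Schmidt norm is $\|Y\|_{HS}=\sqrt N|Y|_2$. By \cite{PS}, for $1<p<\infty$ there is a constant $c_p$, independent of $N$, such that
\begin{equation}\label{eq:PS}
|f(Y)-f(Y')|_p\le c_p\Lip(f)\,|Y-Y'|_p
\end{equation}
for self-adjoint $Y,Y'$ and Lipschitz $f:\R\to\R$. One has $c_2=1$, also in $\cA$.

For a real $N\times N$ matrix $g$ with independent standard Gaussian entries put
\[
\omega(g)=\frac{g+g^T}{\sqrt{2N}}\quad\text{(GOE)}\qquad\text{or}\qquad
\omega(g)=\frac{g+g^T+\mathrm{i}(g-g^T)}{2\sqrt N}\quad\text{(GUE)}.
\]
The matrix Brownian motion $W^N$ has independent increments distributed as $\sqrt{t-s}\,\omega(g)$. Both cases are allowed unless we say otherwise.

A union bound over a $\frac14$-net of the unit sphere with at most $9^{2N}$ points gives the following standard fact. If $Y$ is self-adjoint and $\Prob(|\langle Yv,v\rangle|>x)\le2e^{-Nx^2/K^2}$ for all unit vectors $v$ and all $x>0$, then
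\begin{equation}\label{eq:net}
[Y]_s\le C_sK\qquad(1\le s<\infty).
\end{equation}
In particular $[\omega(g)]_s\le C_s$.

\begin{lem}\label{lem:BGp}
Let $2\le p<\infty$. Let $F,G$ be adapted, piecewise continuous matrix processes with $\|G_s\|\le K$. Then
\[
\Big\|\int_0^tF\,dW^NG\Big\|_p^2+\Big\|\int_0^tG\,dW^NF\Big\|_p^2\le C_pK^2\int_0^t\|F_s\|_p^2\,ds .
\]
\end{lem}
\begin{proof}
Martingale differences satisfy $\|\sum_kd_k\|_p^2\le(p-1)\sum_k\|d_k\|_p^2$ (\cite{BCL}, \cite{RX}). For step processes, independence gives $\|F\Delta W^NG\|_p\le K\|F\|_p[\Delta W^N]_p$, and $[\Delta W^N]_p^2$ is at most $C_p$ times the length of the step. The general case follows by approximation, and the second integral by taking adjoints.
\end{proof}

\section{Free Stochastic Differential Equations and Their Matrix Versions}\label{sec:fsde}
Fix $T>0$. The coefficients $a,b^i,c^i:\R\to\R$ are continuous, and $\sum_ib^i(x)c^i(y)$ is symmetric in $x$ and $y$. A solution of \eqref{eq:fsde} is a self-adjoint, adapted, norm-continuous process that satisfies the integrated equation. We work under one of two assumptions.
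\begin{itemize}
\item[(L)] All coefficients are Lipschitz on $\R$, and the $b^i,c^i$ are bounded.
\item[(L$_{\rm loc}$)] Equation \eqref{eq:fsde} has a solution on $[0,T]$, and the coefficients are Lipschitz on a compact interval $I$ whose interior contains $\spec X_t$ for all $t\le T$.
\end{itemize}
Under (L) there is a unique global solution (\cite[Theorem 1.4]{WYb}), so (L) implies (L$_{\rm loc}$). Under (L$_{\rm loc}$) let $\pi:\R\to I$ be the nearest point map. Composing the coefficients with $\pi$ gives the \emph{truncated equation}, which satisfies (L) and has the same solution $X$.

\begin{defn}\label{def:thick}
Let $R,\kappa>0$ and $\beta\ge0$. A self-adjoint element or matrix $A$ is \emph{thick} with constants $(R,\kappa,\beta)$ if $\|A\|\le R$ and
\[
\mu_A([x-\ell,x+\ell])\ge\kappa\ell^\beta\qquad\text{for all }x\in\spec A,\ 0<\ell\le1 .
\]
\end{defn}
Scalars, elements with finite spectrum, and semicircular and Marchenko-Pastur elements are thick. Gaps in the spectrum are allowed. Thickness with common constants excludes sequences of matrices with an isolated eigenvalue of multiplicity $o(N)$ at a fixed distance from the rest.

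\begin{rem}\label{rem:quantile}
Let $X_0$ be thick. Let $A_N$ be the diagonal matrix of the quantiles of $\mu_{X_0}$ at the levels $(j-\frac12)/N$, $j=1,\dots,N$. Then $\mu_{A_N}\to\mu_{X_0}$ weakly. An interval $J$ centered at an eigenvalue contains at least $\max(1,N\mu_{X_0}(J)-1)\ge N\mu_{X_0}(J)/2$ eigenvalues. So all $A_N$ are thick with constants $(R,\kappa/2,\beta)$.
\end{rem}

\begin{defn}[fEMM]
Let $\Delta t=T/L$, $t_k=k\Delta t$, and $\us=t_k$ for $t_k\le s<t_{k+1}$. The interpolated fEMM approximation is
\begin{equation}\label{eq:fEMM}
\oX_t=X_0+\int_0^ta(\oX_{\us})ds+\sum_{i=1}^d\int_0^tb^i(\oX_{\us})dW_sc^i(\oX_{\us}).
\end{equation}
Replacing $W$ by $W^N$ and $X_0$ by a deterministic real diagonal matrix $A$ in \eqref{eq:fsde} and \eqref{eq:fEMM} defines $X^N$ and $\oX^N$.
\end{defn}

\section{Equivariant Functions, Sobolev Inequality, Operator Norm}\label{sec:sob}
Let $\Omega=(\R^{N\times N})^M$ carry the standard Gaussian measure, with points $g=(g^1,\dots,g^M)$. Let $\cB$ be a partition of $\{1,\dots,N\}$ into blocks, and put
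\[
n=\min_{B\in\cB}|B|,\qquad w=n/N .
\]
The main case is a single block, where $w=1$.

\begin{defn}
A function $\xi:\Omega\to M_N(\C)$ is \emph{equivariant} for $\cB$ if
\[
\xi(Og^1O^T,\dots,Og^MO^T)=O\xi(g)O^T\quad\text{a.e.}
\]
for every orthogonal matrix $O$ that is block diagonal with respect to $\cB$.
\end{defn}

We use the inner product $\langle\xi,\zeta\rangle=\E\tr(\xi\zeta^*)$. Let $\partial_\iota$ run through the $MN^2$ partial derivatives, with adjoints $\partial_\iota^*=g_\iota-\partial_\iota$. The number operator is $\cN=\sum_\iota\partial_\iota^*\partial_\iota$. With an independent copy $\tilde g$ of $g$ put
\[
\nabla\xi=\sum_\iota\tilde g_\iota\,\partial_\iota\xi(g),\qquad
\cE(\xi)=\|\nabla\xi\|_2^2=\sum_\iota\|\partial_\iota\xi\|_2^2,\qquad
\|\xi\|_H^2=\|\xi\|_2^2+\cE(\xi).
\]
Let $H$ be the space of equivariant functions with $\|\xi\|_H<\infty$. Conjugation acts orthogonally on $\Omega$, so $\cN$ preserves equivariance and the equivariant polynomials are dense in $H$. No constant in this section depends on $N$, $M$ or $\cB$.

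\subsection{A Divergence Operator}
For $u\le N$ and $\alpha=(k,\pm,j)$ with $k\le M$, $j\le N$, put
\[
g_{u\alpha}=g^k_{uj}\ \text{ for the sign }+,\qquad g_{u\alpha}=g^k_{ju}\ \text{ for the sign }-,
\]
and $\partial_{u\alpha}=\partial/\partial g_{u\alpha}$. Each $\partial_\iota$ occurs exactly twice among the $\partial_{u\alpha}$. Define matrices $S_{B,k,\pm}\xi$ by
\[
(S_{B,k,\pm}\xi)_{jl}=|B|^{-1/2}\sum_{u\in B}\partial_{u,(k,\pm,j)}\,\xi_{ul}.
\]
If $\xi$ is equivariant, the tensor $\partial\xi_{ul}/\partial g^k_{ij}$ transforms by $O$ in each of its four indices. We have contracted two of them with a projection that commutes with $O$. Hence every $S_{B,k,\pm}\xi$ is equivariant. We write $S\xi$ for the tuple of these matrices, and squared $2$-norms of tuples are summed over the components.

Let $\Pi$ be the orthogonal projection of $M_N(\C)$ onto the diagonal matrices that are constant on each block. Note that $\|\Pi Y\|\le w^{-1/2}|\Pi Y|_2$.

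\begin{lem}\label{lem:S}
Let $\xi\in H$.
\begin{enumerate}
\item $\|S\xi\|_2^2\ge\|\xi\|_2^2-\|\Pi\xi\|_2^2-\frac2n\|\xi\|_H^2$.
\item For smooth $V:\Omega\to M_N(\C)$, the tuple $\Gamma=S(\xi V)-(S\xi)V$ satisfies $|\Gamma|_2^2\le\frac2w\,|\xi|_2^2\sum_\iota|\partial_\iota V|_2^2$ almost everywhere.
\end{enumerate}
\end{lem}
\begin{proof}
1. We may assume that $\xi$ is a polynomial. Let $u,v\in B$, and let $\Theta=E_{uv}-E_{vu}$ with matrix units $E_{uv}$. Differentiating the equivariance relation along $O=e^{s\Theta}$ at $s=0$ gives
\[
\Theta\xi-\xi\Theta=\sum_\alpha(g_{v\alpha}\partial_{u\alpha}-g_{u\alpha}\partial_{v\alpha})\xi
=\sum_\alpha(\partial^*_{v\alpha}\partial_{u\alpha}-\partial^*_{u\alpha}\partial_{v\alpha})\xi .
\]
The entry $(u,l)$ of the left side is $\xi_{vl}-\delta_{uv}\xi_{ul}-\delta_{vl}\xi_{uu}+\delta_{ul}\xi_{uv}$. Summing over $u\in B$ yields
\[
(|B|-1)\xi_{vl}-\delta_{vl}\sum_{u\in B}\xi_{uu}+1_{l\in B}\,\xi_{lv}
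=\sum_{\alpha}\sum_{u\in B}\left(\partial^*_{v\alpha}\partial_{u\alpha}\xi_{ul}-\partial^*_{u\alpha}\partial_{v\alpha}\xi_{ul}\right).
\]
Multiply by $\overline{\xi_{vl}}/(N|B|)$, sum over $B$, $v\in B$ and $l$, and take expectations. The left side becomes $\|\xi\|_2^2-\|\Pi\xi\|_2^2$, up to an error of modulus at most $\frac2n\|\xi\|_2^2$. The right side becomes
\[
\|S\xi\|_2^2-\sum_B\frac1{N|B|}\sum_{u,v\in B}\sum_{\alpha,l}\E\left[\partial_{v\alpha}\xi_{ul}\,\overline{\partial_{u\alpha}\xi_{vl}}\right].
\]
By Cauchy-Schwarz the last sum has modulus at most $\frac1{Nn}\sum_{u,v,\alpha,l}\E|\partial_{v\alpha}\xi_{ul}|^2=\frac2n\cE(\xi)$.

2. The entries of $\Gamma$ are $|B|^{-1/2}\sum_{u\in B}\sum_m\xi_{um}\partial_{u\alpha}V_{ml}$. By Cauchy-Schwarz in $(u,m)$,
\[
|\Gamma|_2^2\le\frac1{Nn}\sum_B\Big(\sum_{u\in B,\,m}|\xi_{um}|^2\Big)\Big(\sum_{u,\alpha,m,l}|\partial_{u\alpha}V_{ml}|^2\Big)
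=\frac{2N}n\,|\xi|_2^2\sum_\iota|\partial_\iota V|_2^2 .\qedhere
\]
\end{proof}

Thus $S$ is almost isometric away from the range of $\Pi$. It also almost commutes with right multiplication by $V$ if $V$ has a small gradient in \emph{trace} norm. Since $S$ lowers $\cN$ by one, it would lower the energy of any ground state of $\cN-V$ far from the range of $\Pi$. The next lemma exploits this. Its potential $V$ may have operator norm of order $\sqrt n$.

\begin{lem}\label{lem:ground}
Let $V$ be smooth, self-adjoint and equivariant, with
\[
|V|_2^2+\sum_\iota|\partial_\iota V|_2^2\le\frac w{100}\qquad\text{on }\Omega .
\]
Then $\E\tr(\xi V\xi^*)\le\|\xi\|_H^2$ for all $\xi\in H$.
\end{lem}
\begin{proof}
We have $\|V\|\le\sqrt N|V|_2\le\sqrt n/10$, so we may assume $n>100$. Consider the operator $\mathcal H\xi=\cN\xi-\xi V$ on the equivariant square integrable functions. As a bounded symmetric perturbation of $\cN$, it is self-adjoint and bounded below, with compact resolvent. Let $\lambda$ be its lowest eigenvalue. The claim is $\lambda\ge-1$, so assume $\lambda<0$.

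Let $\xi$ be an eigenfunction for $\lambda$ with $\|\xi\|_2=1$. Then $\cE(\xi)=\lambda+\langle\xi V,\xi\rangle\le\sqrt n/10$. Since $\cN\xi=\lambda\xi+\xi V$ lies in $H$, the components of $S\xi$ lie in the domain of $\cN$. From $\cN S=S(\cN-1)$ we get, with $\Gamma$ as in Lemma~\ref{lem:S},
\[
\mathcal HS\xi=(\lambda-1)S\xi+\Gamma .
\]
The components of $S\xi$ are equivariant and $\lambda$ is minimal, so $\langle\mathcal HS\xi,S\xi\rangle\ge\lambda\|S\xi\|_2^2$. Hence $\|S\xi\|_2\le\|\Gamma\|_2$. The second part of Lemma~\ref{lem:S} gives $\|\Gamma\|_2^2\le1/50$, and then the first part gives
\[
\|\Pi\xi\|_2^2\ge1-\frac1{50}-\frac2n\Big(1+\frac{\sqrt n}{10}\Big)\ge\frac14 .
\]
Now pair the eigenvalue equation with $\Pi\xi$. As $\Pi$ commutes with $\cN$,
\[
\lambda\|\Pi\xi\|_2^2=\cE(\Pi\xi)-\langle\xi V,\Pi\xi\rangle
\ge-\E\big[\,|\xi|_2\,|V|_2\,\|\Pi\xi\|\,\big]\ge-\frac1{10}\|\Pi\xi\|_2 .
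\]
Therefore $\lambda\ge-1/5$.
\end{proof}

\subsection{The Sobolev Inequality}
\begin{lem}\label{lem:proj}
Let $Q$ be a measurable equivariant function whose values are orthogonal projections with $\tr Q\le\delta$. Then, with an absolute constant $C$,
\[
\|\xi Q\|_2^2\le C(\delta/w)^{1/3}\|\xi\|_H^2\qquad\text{for all }\xi\in H .
\]
\end{lem}
\begin{proof}
We may assume $0<\delta<w$. For $0<t\le1$ put $g_t=e^{-t}g+\sqrt{1-e^{-2t}}\,\tilde g$ and
\[
V(g)=\E[Q(g_t)\mid g]=e^{-t\cN}Q(g).
\]
This function is smooth, self-adjoint and equivariant, and $|V|_2^2\le\delta$. Gaussian integration by parts gives $\partial_\iota V=(e^{2t}-1)^{-1/2}\,\E[\tilde g_\iota Q(g_t)\mid g]$. By Bessel's inequality, $\sum_\iota|\partial_\iota V|_2^2\le\delta/(2t)$. So Lemma~\ref{lem:ground} applies to $(wt/(200\delta))^{1/2}V$. The pair $(g,g_t)$ is exchangeable, hence
\[
\E|\xi(g_t)Q(g)|_2^2=\E\tr(\xi V\xi^*)\le\Big(\frac{200\,\delta}{wt}\Big)^{1/2}\|\xi\|_H^2 .
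\]
Moreover $\E|\xi(g_t)-\xi(g)|_2^2=2\langle(1-e^{-t\cN})\xi,\xi\rangle\le2t\,\cE(\xi)$. The triangle inequality and the choice $t=(\delta/w)^{1/3}$ give the claim.
\end{proof}

\begin{thm}\label{thm:sob}
For $2<r<3$ there is a constant $C_r$, depending only on $r$, such that
\[
\E|\xi|_r^2\le C_r\,w^{-1/3}\left(\|\xi\|_2^2+\|\nabla\xi\|_2^2\right)\qquad\text{for all }\xi\in H .
\]
\end{thm}
\begin{proof}
Put $\rho=r/(r-2)>3$ and $V=(\xi^*\xi)^{r/2-1}/|\xi|_r^{r-2}$, with $V=0$ where $\xi=0$. Then $V$ is equivariant, $\tr V^\rho\le1$, and $\tr(\xi V\xi^*)=|\xi|_r^2$. The projections $Q_j=1_{(2^j,\infty)}(V)$ satisfy $\tr Q_j\le2^{-j\rho}$ and $V\le1+\sum_{j\ge0}2^{j+1}Q_j$. By Lemma~\ref{lem:proj},
\[
\E|\xi|_r^2\le\Big(1+Cw^{-1/3}\sum_{j\ge0}2^{j+1-j\rho/3}\Big)\|\xi\|_H^2,
\]
and the series converges.
\end{proof}

\begin{rem}
The inequality fails for $r>3$, even with $w=1$. Take $\xi=f(\omega(g^1))$ in the GUE case, where $f$ is a smooth bump of height $1$ and width $\epsilon$ at the edge $2$ of the semicircle law $\sigma$. As $N\to\infty$, the left side tends to $(\int f^rd\sigma)^{2/r}\asymp\epsilon^{3/r}$, whereas
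\[
\|\xi\|_H^2\to\int f^2d\sigma+\iint\Big(\frac{f(x)-f(y)}{x-y}\Big)^2\sigma(dx)\sigma(dy)\asymp\epsilon .
\]
\end{rem}

\subsection{General Theorem on the Operator Norm}
\begin{thm}\label{thm:morrey}
Let $Z$ be self-adjoint, locally Lipschitz and equivariant, and let $p>72$ be an even integer. If $\|Z\|_p$ and $\|\nabla Z\|_{12}$ are finite, then, with an absolute constant $C$,
\[
[Z]_{p/7}\le C\,w^{-12/p}\,\|Z\|_p^{1-72/p}\left(\|Z\|_p+\|\nabla Z\|_{12}\right)^{72/p}.
\]
\end{thm}
\begin{proof}
By homogeneity assume $\|Z\|_p+\|\nabla Z\|_{12}=1$ and $\eta=\|Z\|_p>0$. Theorem~\ref{thm:sob} gains integrability in the trace but not on $\Omega$, so we iterate ratios of norms. For an integer $k\ge1$ put
\[
m_k=\max(\eta,|Z|_{2k}),\qquad\varrho_k=\frac{\max(\eta,|Z|_{5k/2})}{m_k},\qquad
\xi=\frac{Z^k}{m_k^k}=\frac{Z^k}{\max(\eta^k,|Z^k|_2)} .
\]
Then $1\le\varrho_k\le N^{1/(2k)}$, $|\xi|_2\le1$ and $\varrho_k^k\le\max(1,|\xi|_{5/2})$. The function $\xi$ is equivariant and locally Lipschitz.

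The map $F\mapsto F/\max(\eta^k,|F|_2)$ has local Lipschitz constant at most $1/\max(\eta^k,|F|_2)$ at $F$. Together with H\"older's inequality this gives
\[
|\nabla\xi|_2\le m_k^{-k}\,|\nabla(Z^k)|_2\le k\,m_k^{-k}\,|Z|_{12k/5}^{k-1}\,|\nabla Z|_{12}.
\]
Since $\frac5{12k}=\frac16\cdot\frac1{2k}+\frac56\cdot\frac2{5k}$, we have $|Z|_{12k/5}\le m_k\varrho_k^{5/6}$. Therefore
\[
|\nabla\xi|_2\le k\,\eta^{-1}\varrho_k^{5k/6}\,|\nabla Z|_{12}.
\]
Let $y=\E\varrho_k^{2k}\in[1,\infty)$. H\"older's inequality with the exponents $6/5$ and $6$ gives $\cE(\xi)\le k^2\eta^{-2}y^{5/6}$, and in particular $\xi\in H$. Theorem~\ref{thm:sob} with $r=5/2$ yields
\[
y\le1+\E|\xi|_{5/2}^2\le Cw^{-1/3}k^2\eta^{-2}y^{5/6}.
\]
Solving for $y$, we obtain
\begin{equation}\label{eq:ratio}
(\E\varrho_k^{2k})^{1/(2k)}\le\left(Ck^6w^{-1}\eta^{-6}\right)^{1/k}.
\end{equation}

Put $k_0=p/2$ and $k_{j+1}=\lfloor5k_j/4\rfloor\ge6k_j/5$. Then $\sum_j1/k_j\le12/p$, and $\prod_j(Ck_j^6)^{1/k_j}$ is bounded by an absolute constant. Since $m_{k_{j+1}}\le m_{k_j}\varrho_{k_j}$,
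\[
\|Z\|\le m_{k_0}\prod_{j\ge0}\varrho_{k_j}.
\]
We have $(\E m_{k_0}^p)^{1/p}\le2\eta$ and $\frac1p+\sum_j\frac1{2k_j}\le\frac7p$. H\"older's inequality, monotone convergence and \eqref{eq:ratio} give $[Z]_{p/7}\le C\eta\,(w\eta^6)^{-12/p}$.
\end{proof}

A start matrix with simple spectrum has $w=1/N$. The next theorem handles it by merging nearby eigenvalues. For a diagonal matrix $A$, let $\cB(A)$ be the partition into the level sets of its diagonal.

\begin{thm}\label{thm:thick}
Put $D=72+12\beta$ and let $p>D$ be an even integer. For every real diagonal matrix $A$ with $\|A\|\le R$, let $Z_A$ be self-adjoint, locally Lipschitz on $\Omega$ and equivariant for $\cB(A)$. Assume that for all such $A,A'$
\[
\|Z_A\|_p\le K,\qquad\|\nabla Z_A\|_{12}\le K,\qquad\|Z_A-Z_{A'}\|_p\le K\|A-A'\| .
\]
If $A$ is thick with constants $(R,\kappa,\beta)$, then
\[
[Z_A]_{p/7}\le C\,\|Z_A\|_p^{1-D/p},\qquad C=C(p,K,\kappa,\beta).
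\]
\end{thm}
\begin{proof}
We may assume $K=1$ and $Z_A\ne0$. For $j\ge0$ let $\Sigma_j$ be a maximal subset of $\spec A$ with mutual distances at least $8^{-j}$, and let $\pi_j:\spec A\to\Sigma_j$ be a nearest point map. For large $j$ we have $\Sigma_j=\spec A$ and put $A_j=A$. For the other $j$ define downwards $A_j=\pi_j(A_{j+1})$. Then $\cB(A_{j+1})$ refines $\cB(A_j)$, and
\[
\|A_j-A_{j+1}\|\le8^{-j},\qquad\|A_{j+1}-A\|\le8^{-j}/7 .
\]
If $x\in\Sigma_j$ and $|A_{uu}-x|\le8^{-j}/4$, then $|(A_{j+1})_{uu}-x|<8^{-j}/2$, and so $(A_j)_{uu}=x$. By thickness, every block of $\cB(A_j)$ has at least $\kappa4^{-\beta}8^{-j\beta}N$ elements.

Choose $J\ge0$ with $8^{-J-1}<\|Z_A\|_p\le8^{-J}$, and write $Z_A$ as the finite sum
\[
Z_A=Z_{A_J}+\sum_{j\ge J}(Z_{A_{j+1}}-Z_{A_j}).
\]
Assign the index $J$ to the first term. A term with index $j$ is equivariant for $\cB(A_{j+1})$. Its $p$-norm is at most $3\cdot8^{-j}$, and the $12$-norm of its gradient is at most $2$. By Theorem~\ref{thm:morrey} its $[\,\cdot\,]_{p/7}$-norm is at most $C8^{-j(1-D/p)}$. Summing over $j\ge J$ completes the proof.
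\end{proof}

\section{Numerical Approximation on Matrix Level}\label{sec:matrix}
In this section (L) holds and $\|A\|\le R$. From now on, constants may depend on the coefficients, on $T,R,\kappa,\beta$ and on the exponents involved. They never depend on $N$ or $\Delta t$.

\subsection{Estimates in $L_p$}
\begin{lem}\label{lem:Lp}
Let $2\le p<\infty$ and $s,t\in[0,T]$.
\begin{enumerate}
\item For $Y=X^N$ and $Y=\oX^N$ we have $\|Y_t\|_p\le C$ and $\|Y_t-Y_s\|_p\le C|t-s|^{1/2}$.
\item $\|X^N_t-\oX^N_t\|_p\le C\Delta t^{1/2}$.
\item Let $\oX'$ be the scheme with start value $A'$, driven by $\cos\theta\,W^N+\sin\theta\,\widetilde W^N$ for an independent copy $\widetilde W^N$. Then $\|\oX^N_t-\oX'_t\|_p\le C(\|A-A'\|+|\theta|)$.
\end{enumerate}
In $\cA$, for $\|X_0\|\le R$, we have $\|X_t\|,\|\oX_t\|\le C$, and the first two statements hold with $p=2$.
\end{lem}
\begin{proof}
All moments are finite for fixed $N$. The first statement follows from Lemma~\ref{lem:BGp}, the linear growth of $a$ and Gronwall's lemma.

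For the other two let $e(t)$ be the supremum over $[0,t]$ of the squared $p$-norm of the difference. Split the differences of the diffusion terms as
\[
b\,dW\,c-b'\,dW\,c'=(b-b')\,dW\,c+b'\,dW\,(c-c').
\]
Lemma~\ref{lem:BGp} and \eqref{eq:PS} give $e(t)\le C\epsilon+C\int_0^te(s)ds$. In the second statement $\epsilon=\Delta t$, which comes from $\|\oX^N_s-\oX^N_{\us}\|_p^2$. In the third $\epsilon=\|A-A'\|^2+\theta^2$, where $\theta^2$ comes from the integrals against $(\cos\theta-1)W^N$ and $\sin\theta\,\widetilde W^N$. Gronwall's lemma gives $e(T)\le C\epsilon$. In $\cA$ use \eqref{eq:BG} in place of Lemma~\ref{lem:BGp}.
\end{proof}

\subsection{Estimates in Operator Norm}
We call $Y^N=(Y^N_1,\dots,Y^N_m)$ a \emph{sample} if each entry is of the form $X^N_t$ or $\oX^N_t$. Times and step sizes may differ between the entries, while $A$ and $W^N$ are common. The corresponding tuple in $\cA$ is denoted by $Y$.

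\begin{lem}\label{lem:upgrade}
Let $A$ be thick, $P$ a self-adjoint noncommutative polynomial and $p>D$ an even integer. There is a constant $C$, depending also on $P$, such that
\[
[f(P(Y^N))]_{p/7}\le C\,\|f(P(Y^N))\|_p^{1-D/p}
\]
for all samples $Y^N$ and all real $f$ with $\Lip(f)\le1$ and $|f(0)|\le1$.
\end{lem}
\begin{proof}
First let all entries be values of Euler-Maruyama schemes. They depend only on the increments of $W^N$ over one finite partition of $[0,T]$. Write these increments as multiples of $\omega(g^1),\dots,\omega(g^M)$. Then $Z_A=f(P(Y^N))$ is built from $A$ and the $\omega(g^k)$ by sums, products and Lipschitz functional calculus. So it is locally Lipschitz on $\Omega$ and equivariant for $\cB(A)$. Lemma~\ref{lem:Lp}, H\"older's inequality and \eqref{eq:PS} give $\|Z_A\|_p\le K$ and
\[
\|Z_{A'}(g\cos\theta+\tilde g\sin\theta)-Z_A(g)\|_p\le K(\|A-A'\|+|\theta|).
\]
Take $A'=A$, divide by $\theta$ and let $\theta\to0$. Rademacher's theorem and Fatou's lemma give $\|\nabla Z_A\|_{12}\le K$. Hence Theorem~\ref{thm:thick} applies.

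In the general case replace each $X^N_t$ by a scheme with an auxiliary step size, and let this step size tend to $0$ for fixed $N$. Both sides converge by Lemma~\ref{lem:Lp}.
\end{proof}

\begin{thm}\label{thm:matrix}
Assume (L), and let $A$ be thick with constants $(R,\kappa,\beta)$. For $0<\gamma<1/2$ and $1\le s<\infty$ there is a constant $C$, independent of $N$, $\Delta t$ and the choice of $A$, such that
\[
\Big(\E\sup_{t\le T}\|X^N_t-\oX^N_t\|^s\Big)^{1/s}\le C\Delta t^{\gamma}.
\]
Moreover, the $\gamma$-H\"older constants of $X^N$ and $\oX^N$ in operator norm have $s$-th moments bounded by $C$.
\end{thm}
\begin{proof}
Choose an even $p\ge7s$ so large that $\gamma'=\frac12(1-D/p)$ satisfies $\gamma'-7/p>\gamma$. Lemmas~\ref{lem:Lp} and~\ref{lem:upgrade}, with $P(x,y)=x-y$ and $f(x)=x$, give
\[
[X^N_t-\oX^N_t]_{p/7}\le C\Delta t^{\gamma'},\qquad
[X^N_t-X^N_{t'}]_{p/7}+[\oX^N_t-\oX^N_{t'}]_{p/7}\le C|t-t'|^{\gamma'}.
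\]
The second bound gives the H\"older estimate by Kolmogorov's criterion, whose constants are the same in every Banach space. In the first bound, taking the maximum over the grid points costs a factor $(L+1)^{7/p}\le C\Delta t^{-7/p}$. Between grid points we use the H\"older estimate.
\end{proof}

\section{Approximation of the Free Equation}\label{sec:free}
\subsection{Convergence of fEMM in Operator Norm}
\begin{lem}\label{lem:weak}
Assume (L). Let the start matrices satisfy $\|A_N\|\le R$ and $\mu_{A_N}\to\mu_{X_0}$ weakly. Fix the times and step sizes of a sample, a self-adjoint polynomial $P$ and a real Lipschitz function $f$.
\begin{enumerate}
\item If $f$ is bounded, then $\tr f(P(Y^N))\to\varphi(f(P(Y)))$ in mean.
\item If $\lambda<\|f(P(Y))\|$, then $\Prob(\|f(P(Y^N))\|>\lambda)\to1$.
\end{enumerate}
\end{lem}
\begin{proof}
Finitely many increments of $W^N$ over disjoint intervals and $A_N$ are asymptotically free (\cite[Section 5.4]{AGZ}), and their norms are bounded in probability. On bounded sets, continuous functions are uniform limits of polynomials. This proves the first statement when all entries are values of schemes.

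Now replace the exact solution by a scheme with an auxiliary step size $h$. By Lemma~\ref{lem:Lp} this changes both $f(P(Y^N))$ and $f(P(Y))$ by $O(\sqrt h)$ in $\|\cdot\|_2$, uniformly in $N$. So the first statement holds in general.

For the second, apply the first to $\min(1,(|f|-\lambda)_+)$. The limit is positive because $\varphi$ is faithful.
\end{proof}

\begin{thm}\label{thm:free}
Assume (L$_{\rm loc}$) and let $X_0$ be thick. For every $\gamma<1/2$ there is a constant $C$ such that, for all sufficiently small $\Delta t$,
\[
\sup_{t\le T}\|X_t-\oX_t\|\le C\Delta t^\gamma .
\]
In particular, $X_t$ lies in the unital $C^*$-algebra generated by $X_0$ and $(W_s)_{s\le t}$.
\end{thm}
\begin{proof}
Consider the truncated equation and take $A_N$ from Remark~\ref{rem:quantile}. By Lemma~\ref{lem:weak} and Theorem~\ref{thm:matrix},
\[
\|X_t-\oX_t\|\le\liminf_{N\to\infty}\E\|X^N_t-\oX^N_t\|\le C\Delta t^\gamma .
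\]
By norm continuity, the spectra of the $X_t$ lie in a compact interval $I_0$ in the interior of $I$. For small $\Delta t$ the spectra of the truncated scheme therefore lie in $I$, and it coincides with the original scheme.
\end{proof}

\subsection{Convergence of Norms for $N\to\infty$}
To obtain almost sure statements we need a standard concentration argument.

\begin{lem}\label{lem:conc}
Assume (L). Let $F$ be a real function of bounded self-adjoint matrix paths with $|F(y)-F(y')|\le\sup_{t\le T}\|y_t-y'_t\|_{HS}$. Then
\[
\Prob\left(|F(X^N)-\E F(X^N)|>x\right)\le2e^{-Nx^2/C}\qquad(x>0).
\]
\end{lem}
\begin{proof}
Let $\overline F$ be the value of $F$ on the step path $s\mapsto\oX^N_{\us}$, where the increments are $\sqrt{\Delta t}\,\omega(g^k)$. Put $M_k=\E[\overline F\mid g^1,\dots,g^k]$.

A change of $g^k$ by a vector of Euclidean length $\delta$ changes $\oX^N_{t_k}$ by at most $C\delta\sqrt{\Delta t/N}$ in Hilbert-Schmidt norm. By \eqref{eq:PS} with $p=2$, Doob's inequality and Gronwall's lemma, the maximal change of the later values has a conditional root mean square of the same order. So $M_k$ is a $C\sqrt{\Delta t/N}$-Lipschitz function of $g^k$. Gaussian concentration gives
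\[
\E[e^{\lambda(M_k-M_{k-1})}\mid g^1,\dots,g^{k-1}]\le e^{C\lambda^2\Delta t/N}\qquad(\lambda\in\R).
\]
Hence $\E e^{\lambda(\overline F-\E\overline F)}\le e^{C\lambda^2T/N}$. For fixed $N$ and $\Delta t\to0$ we have $\overline F\to F(X^N)$ in mean. Fatou's lemma and Markov's inequality finish the proof.
\end{proof}

\begin{thm}\label{thm:HT}
Assume (L$_{\rm loc}$). Let the $A_N$ be thick with common constants, and let $\mu_{A_N}\to\mu_{X_0}$ weakly. Then almost surely the following holds. For all large $N$, the spectrum of $X^N_t$ stays in the interior of $I$ up to time $T$. For every noncommutative polynomial $P$,
\begin{align*}
\tr P(X^N_{s_1},\dots,X^N_{s_m})&\to\varphi(P(X_{s_1},\dots,X_{s_m})),\\
\|P(X^N_{s_1},\dots,X^N_{s_m})\|&\to\|P(X_{s_1},\dots,X_{s_m})\|,
\end{align*}
uniformly in $s_1,\dots,s_m\in[0,T]$.
\end{thm}
\begin{proof}
We work with the truncated equation. Its solution agrees with that of the original matrix equation until the spectrum leaves the interior of $I$. We may assume that $P$ is self-adjoint, by passing to real and imaginary parts for traces and to $P^*P$ for norms.

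Fix the times, and let $f=\min(1,\dist(\cdot,\spec P(Y)))$. Lemma~\ref{lem:weak} gives $\|f(P(Y^N))\|_p\to0$, so Lemma~\ref{lem:upgrade} gives $\E\|f(P(Y^N))\|\to0$. Thus, with probability tending to one, $\spec P(Y^N)$ lies in any given neighborhood of $\spec P(Y)$. Together with Lemma~\ref{lem:weak}, this proves both limits in probability. By the H\"older bounds of Theorem~\ref{thm:matrix} they are uniform in the times. In the same way, with $I_0$ as in the proof of Theorem~\ref{thm:free},
\[
F_0(X^N)=\sup_{t\le T}\ \max_{x\in\spec X^N_t}\dist(x,I_0)\to0\quad\text{in probability.}
\]

Let $F_P(X^N)$ be the supremum over the times of the sum of the two deviations in the theorem, with $X^N_s$ replaced by $\pi(X^N_s)$. It also tends to $0$ in probability. Both $F_0(X^N)$ and $F_P(X^N)$ have bounded second moments, so their expectations tend to $0$. Up to constant factors, $F_0$ and $F_P$ satisfy the hypothesis of Lemma~\ref{lem:conc}. By the Borel-Cantelli lemma they tend to $0$ almost surely. In particular $\pi(X^N_s)=X^N_s$ for all $s$ and large $N$. The norms of the $X^N_s$ are then bounded, so it suffices to consider countably many $P$.
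\end{proof}

\subsection{Total Error of the Computed Spectrum}
Let $d_H$ be the Hausdorff distance, and let $\cW_1,\cW_2$ be the Wasserstein distances on $\R$. We use the following consequence of \cite[Theorem 1.1]{CGP}. Let $G$ be a GUE matrix, $B$ a tuple of deterministic matrices of norm at most $\rho$, where $\rho\ge1$, and $z$ a standard semicircular element free from $M_N(\C)$. For a self-adjoint polynomial $P$ there is a constant $C_P$ with
\begin{equation}\label{eq:CGP}
|\E\tr f(P(G,B))-\varphi(f(P(z,B)))|\le C_P\,\rho^{C_P}N^{-2}\|f\|_{C^6}.
\end{equation}

\begin{thm}\label{thm:total}
Assume (L) and GUE increments. Let $X_0$ and $A$ be thick with constants $(R,\kappa,\beta)$. There is a $\vartheta>0$, depending only on $\beta$, such that for every $\gamma<1/2$ and all $t\le T$, $N$ and $\Delta t$,
\[
\E\,d_H\big(\spec\oX^N_t,\spec X_t\big)\le C\left(\Delta t^\gamma+N^{-\vartheta}+\cW_2(\mu_A,\mu_{X_0})^\vartheta\right).
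\]
\end{thm}
\begin{proof}
Since $d_H(\spec\oX^N_t,\spec X^N_t)\le\|\oX^N_t-X^N_t\|$, Theorem~\ref{thm:matrix} reduces the claim to a comparison of $X^N_t$ with $X_t$.

\emph{One step.} For an auxiliary step size $h$, let $\Phi\mu$ be the spectral distribution after one step of fEMM from an element with distribution $\mu$. Realize $\mu$ and $\nu$ by optimally coupled commuting elements and use the same increment for both. Then \eqref{eq:BG} and the orthogonality of the noise to the past give
\[
\cW_2(\Phi\mu,\Phi\nu)\le(1+Ch)\,\cW_2(\mu,\nu).
\]
Let $B^+$ be the result of one matrix step from a deterministic self-adjoint matrix $B$, and put $\rho=1+\|B\|$. By \eqref{eq:CGP} and the Gaussian Poincar\'e inequality,
\[
\E\Big|\int f\,d(\mu_{B^+}-\Phi\mu_B)\Big|\le C\rho^CN^{-1}\|f\|_{C^6}.
\]
Apply this to smooth steps of width $\epsilon\le1$ above and below $1_{(-\infty,x]}$. The distribution functions $\mathsf F$ of $\mu_{B^+}$ and $\mathsf G$ of $\Phi\mu_B$ then satisfy
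\[
\E|\mathsf F(x)-\mathsf G(x)|\le\mathsf G(x+\epsilon)-\mathsf G(x-\epsilon)+C\rho^C\epsilon^{-6}N^{-1}.
\]
For a suitable $C_0$, the measure $\Phi\mu_B$ is supported in $[-C_0\rho,C_0\rho]$, and $\E(\|B^+\|-C_0\rho)_+\le C/N$ by the tail bound for the norm of a GUE matrix. Integrating over $x$ with $\epsilon=N^{-1/7}$ gives $\E\cW_1(\mu_{B^+},\Phi\mu_B)\le C\rho^CN^{-1/7}$. As $\cW_2^2\le(\|B^+\|+C_0\rho)\cW_1$ for these measures,
\[
\E\cW_2(\mu_{B^+},\Phi\mu_B)\le C\rho^CN^{-1/14}.
\]

\emph{Spectral distributions.} Apply the last bound conditionally at each step. The moments of $\rho$ are bounded by Theorem~\ref{thm:matrix}. Summing the errors and using Lemma~\ref{lem:Lp} with $p=2$ gives
\[
\E\cW_2(\mu_{X^N_t},\mu_{X_t})\le C\left(\cW_2(\mu_A,\mu_{X_0})+h^{-1}N^{-1/14}+h^{1/2}\right).
\]
With $h\asymp N^{-1/21}$ the right side is at most $C\epsilon_N$, where $\epsilon_N=\cW_2(\mu_A,\mu_{X_0})+N^{-1/42}$.

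\emph{Spectra.} Fix the smallest even $p>D$ and put $\vartheta_0=(1-D/p)/p$. For $0\le f\le1$ with $\Lip(f)\le1$ we have
\[
\E\|f(X^N_t)\|\le C(\E\tr f(X^N_t))^{\vartheta_0},\qquad\|f(X_t)\|\le C\varphi(f(X_t))^{\vartheta_0}.
\]
The first bound follows from Lemma~\ref{lem:upgrade}. The second follows from the first by Lemma~\ref{lem:weak} and Remark~\ref{rem:quantile}. Use the first with $f=\min(1,\dist(\cdot,\spec X_t))$. Use the second, for each realization of $X^N_t$, with $f=\min(1,\dist(\cdot,\spec X^N_t))$. In both cases the trace of $f$ is at most $\cW_1(\mu_{X^N_t},\mu_{X_t})$.

For $\Delta=d_H(\spec X^N_t,\spec X_t)$ we obtain $\E\min(1,\Delta)\le C\epsilon_N^{\vartheta_0}$. Since $\E\Delta^2\le C$, Cauchy-Schwarz gives $\E\Delta\le C\epsilon_N^{\vartheta_0/2}$. So we can take $\vartheta=\vartheta_0/84$.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{An Equation with a Kink}
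Consider
\[
dX_t=-|X_t|dt+(1+|X_t|)dW_t+dW_t(1+|X_t|),\qquad X_0=0 .
\]
It has a global solution by \cite[Theorem 1.4]{WYb}, so (L$_{\rm loc}$) holds for every $T$. Neither the drift nor the factor $1+|x|$ is operator Lipschitz near the start value. By Theorems~\ref{thm:free} and~\ref{thm:HT}, fEMM has every order $\gamma<1/2$ in operator norm, and the norms of the matrix solutions started at $0$ converge almost surely to $\|X_t\|$.

\subsection{An Explosive Equation with Clipped Coefficient}
The equation $dX_t=X_tdW_tX_t$ with $X_0=1$ is a test case in \cite{SW25}. By \cite[Proposition 3.9]{Ka}, its solution has the spectrum
\[
J_t=\left[(1+\sqrt t)^{-2},(1-\sqrt t)^{-2}\right],\qquad t<1 .
\]
Fix $T<1$ and clip the coefficient $x$ at the ends of a compact interval that contains $J_T$ in its interior. This leaves $X_t$ unchanged for $t\le T$ and gives (L). For the clipped scheme with GUE increments and $A=1$, Theorem~\ref{thm:total} yields
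\[
\E\,d_H(\spec\oX^N_t,J_t)\le C(\Delta t^\gamma+N^{-\vartheta}),\qquad\gamma<1/2,
\]
without any relation between $N$ and $\Delta t$.

\subsection{Equilibria of Langevin Systems}
Theorem~\ref{thm:morrey} is not tied to \eqref{eq:fsde}. We illustrate this with the invariant laws of matrix Langevin systems.

\begin{cor}
Let $Y^N$ be an $m$-tuple of Hermitian $N\times N$ matrices with density proportional to $e^{-NU_N}$. Assume that $U_N$ is real-valued and invariant under simultaneous unitary conjugation, and that $U_N(y)-\frac\lambda2\sum_j\|y_j\|_{HS}^2$ is convex for some $\lambda>0$ independent of $N$. Suppose that for a self-adjoint tuple $Y$ in $\cA$ we have $\tr P(Y^N)\to\varphi(P(Y))$ in probability for all polynomials $P$. Then $\|P(Y^N)\|\to\|P(Y)\|$ in probability for all $P$.
\end{cor}
\begin{proof}
By Caffarelli's contraction theorem (\cite{Ca}), the optimal transport map from $m$ independent GUE matrices to the law of $Y^N$ is $\lambda^{-1/2}$-Lipschitz in Hilbert-Schmidt norm. By uniqueness it commutes with unitary conjugation. So we can realize $Y^N$ as an equivariant function on $\Omega$, with $w=1$, that is $(\lambda N)^{-1/2}$-Lipschitz in Hilbert-Schmidt norm.

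Gaussian concentration and \eqref{eq:net} bound $[Y^N_j-\E Y^N_j]_s$. Applied conditionally on $g$, they also bound $[\nabla Y^N_j]_s$. By invariance $\E Y^N_j$ is a scalar, and it is bounded because $\tr Y^N_j$ converges in probability.

For self-adjoint $P$ put $Z=f(P(Y^N))$ with $f=\min(1,\dist(\cdot,\spec P(Y)))$. Then $\|\nabla Z\|_{12}\le C$ by \eqref{eq:PS}, and $\|Z\|_{74}\to0$ by the convergence of the traces. Theorem~\ref{thm:morrey} gives $\E\|Z\|\to0$, which is the upper bound for $\|P(Y^N)\|$. The lower bound follows from the faithfulness of $\varphi$, as in Lemma~\ref{lem:weak}. For general $P$ consider $P^*P$.
\end{proof}

For the Gaussian potential this recovers the theorem of \cite{HT}, with convergence in probability. A.~Guionnet and D.~Shlyakhtenko (\cite{GS}) proved norm convergence for polynomial potentials under an operator-valued convexity condition. The corollary needs only ordinary uniform convexity, but it assumes the convergence of the traces.

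\begin{thebibliography}{99}\small
\bibitem{AP} A.~B. Aleksandrov and V.~V. Peller. Estimates of operator moduli of continuity. \emph{J. Funct. Anal.} 261, 2011.
\bibitem{AGZ} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem{BCL} K.~Ball, E.~A. Carlen, and E.~H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115, 1994.
\bibitem{BBH} A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023.
\bibitem{Bi} P.~Biane. Free hypercontractivity. \emph{Comm. Math. Phys.} 184, 1997.
\bibitem{BS98} P.~Biane and R.~Speicher. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. \emph{Probab. Theory Related Fields} 112, 1998.
\bibitem{BS01} P.~Biane and R.~Speicher. Free diffusions, free entropy and free Fisher information. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37, 2001.
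\bibitem{Bo} M.~Bo\.zejko. Ultracontractivity and strong Sobolev inequality for $q$-Ornstein-Uhlenbeck semigroup $(-1<q<1)$. \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.} 2, 1999.
\bibitem{Ca} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.
\bibitem{CGTH} C.-F. Chen, J.~Garza-Vargas, J.~A. Tropp, and R.~van Handel. A new approach to strong convergence. arXiv:2405.16026.
\bibitem{CGP} B.~Collins, A.~Guionnet, and F.~Parraud. On the operator norm of non-commutative polynomials in deterministic matrices and iid GUE matrices. \emph{Camb. J. Math.} 10, 2022.
\bibitem{GS} A.~Guionnet and D.~Shlyakhtenko. Free diffusions and matrix models with strictly convex interaction. \emph{Geom. Funct. Anal.} 18, 2009.
\bibitem{Ha} U.~Haagerup. An example of a non nuclear $C^*$-algebra, which has the metric approximation property. \emph{Invent. Math.} 50, 1979.
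\bibitem{HT} U.~Haagerup and S.~Thorbj{\o}rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. \emph{Ann. of Math.} 162, 2005.
\bibitem{HS} M.~B. Halpern and C.~Schwartz. The algebras of large $N$ matrix mechanics. \emph{Internat. J. Modern Phys. A} 14, 1999.
\bibitem{JKN} D.~A. Jekel, T.~A. Kemp, and E.~A. Nikitopoulos. Noncommutative $L^p$-integrators and stochastic differential equations in $L^p$. arXiv:2609.23948.
\bibitem{JM} M.~Junge and T.~Mei. Noncommutative Riesz transforms -- a probabilistic approach. \emph{Amer. J. Math.} 132, 2010.
\bibitem{Ka} V.~Kargin. On free stochastic differential equations. \emph{J. Theoret. Probab.} 24, 2011.
\bibitem{Kato} T.~Kato. Continuity of the map $S\to|S|$ for linear operators. \emph{Proc. Japan Acad.} 49, 1973.
\bibitem{Le} M.~Ledoux. On improved Sobolev embedding theorems. \emph{Math. Res. Lett.} 10, 2003.
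\bibitem{Ma} C.~Male. The norm of polynomials in large random and deterministic matrices. \emph{Probab. Theory Related Fields} 154, 2012.
\bibitem{Mo} J.~Moser. A new proof of De Giorgi's theorem concerning the regularity problem for elliptic differential equations. \emph{Comm. Pure Appl. Math.} 13, 1960.
\bibitem{NWYZ} Y.~Niu, J.~Wei, Z.~Yin, and D.~Zeng. Stochastic theta methods for free stochastic differential equations. arXiv:2402.04094.
\bibitem{PS} D.~Potapov and F.~Sukochev. Operator-Lipschitz functions in Schatten-von Neumann classes. \emph{Acta Math.} 207, 2011.
\bibitem{RX} \'E.~Ricard and Q.~Xu. A noncommutative martingale convexity inequality. \emph{Ann. Probab.} 44, 2016.
\bibitem{SW22} G.~Schl\"uchtermann and M.~Wibmer. Numerical solution of free stochastic differential equations. arXiv:2210.00348.
\bibitem{SW25} G.~Schl\"uchtermann and M.~Wibmer. On Milstein-type methods for free stochastic differential equations. arXiv:2502.11233.
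\bibitem{Sch} H.~Schultz. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. \emph{Probab. Theory Related Fields} 131, 2005.
\bibitem{WYa} J.~Wei and Z.~Yin. Well-posedness and stationary distribution of free stochastic differential equations. arXiv:2606.31528.
\bibitem{WYb} J.~Wei and Z.~Yin. Matrix approximation of free stochastic differential equations. arXiv:2612.18397.
\end{thebibliography}

\end{document}
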